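# On the complexity of finding first-order critical points under nonlinear constraints in two variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartis, Gould and Toint showed that a scaled $\epsilon$-approximate first-order critical point of a smooth constrained problem can be found in $O(\epsilon^{-2})$ evaluations, as in the unconstrained case. We ask whether constraints still cost nothing when there are only two variables, where the unconstrained complexity is $\Theta(\epsilon^{-1})$. Suppose that the $p$-th derivatives are Lipschitz continuous, the objective is bounded near the feasible set, the corresponding constants are known, and the starting point is feasible. We prove that the best deterministic algorithm then needs $\Theta(\epsilon^{-(p+2)/(p+1)})$ evaluations, which is $\Theta(\epsilon^{-3/2})$ for $p=1$. The order is the same whether or not the dual residual is scaled. If the nearly feasible points also lie in a known square of fixed, sufficiently large size, the complexity for the scaled rule falls to $\Theta(\epsilon^{-1/(p+1)})$. No constraint qualification is assumed, and randomization saves at most a factor $O(\log^2\epsilon^{-1})$.

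**Keywords:** evaluation complexity, lower bounds, constrained nonlinear optimization, gradient flow trapping.

## 1 Introduction

In [6] and its corrigendum [7], Cartis, Gould and Toint studied a short-step homotopy method that lowers a target for the objective while keeping the constraint violation small. The corrected analysis gives an $O(\epsilon^{-2})$ evaluation bound, provided that the residuals of the Karush–Kuhn–Tucker (KKT) conditions are scaled by the size of the multipliers. This order cannot be improved even without constraints [5], so in this sense constraints cost nothing. Using derivatives of order $p$, a bound $O(\epsilon^{-(p+2)/p})$ was later obtained for scaled conditions [8]. The same order is the best of several bounds given for an unscaled dual residual in [3].

The lower bound of [5] uses a number of variables that grows as $\epsilon$ decreases, and much less work is needed in the plane. Following Vavasis [13] and Bubeck and Mikulincer [4], Hollender and Zampetakis [11] showed that the deterministic complexity for functions with Lipschitz gradients is $\Theta(\epsilon^{-1})$ on $\mathbb R^2$ and $\Theta(\epsilon^{-1/2})$ on a square. Smoother functions are treated in [12, 14]. In all of these results the feasible set is known in advance. It is therefore natural to ask whether the agreement found in [7] survives in the plane, when the constraints too must be learned from evaluations. We know of no earlier study of this question.

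It does not survive. The table gives the exact deterministic orders in two variables, for equal tolerances, fixed and known problem constants, and a feasible starting point. The last two columns are proved here.

| What is known | No nonlinear constraints, $p=1$ [11, 13] | Nonlinear constraints, $p=1$ | Nonlinear constraints, any $p$ |
|---|---|---|---|
| bounds on the objective | $\epsilon^{-1}$ | $\epsilon^{-3/2}$ | $\epsilon^{-(p+2)/(p+1)}$ |
| also an enclosing square (fixed and large enough) | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/(p+1)}$ |

The first row corresponds to the setting of [7]. It holds for both scaled and unscaled dual residuals, so scaling this residual brings no gain there. For the scaled residual, a short-step homotopy attains the optimal order. The second row concerns the scaled rule, and requires a method that can lower its target by large amounts. The lower bounds assume that an algorithm which has been given a feasible point may not stop by declaring local infeasibility at a point whose violation exceeds the feasibility tolerance.

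Our basic tool, in §2.2, extends the parallel trap of [4, 11] to composite nonsmooth functions. Taylor models are used in a similar way for smooth functions in [12]. The lower bounds use hidden paths, as in [4, 13], but we hide the path in the constraint. A valley in the objective must deepen as it lengthens, and smoothness then forces it to widen. A corridor in the constraint needs only walls that are somewhat higher than the feasibility tolerance, so it stays narrow however long it is.

## 2 Evaluation complexity in two variables

### 2.1 Stopping criteria and assumptions

We consider the problem

$$\underset{x\in\mathbb R^2}{\text{minimize}}\ f(x)\ \text{ such that }\ c_E(x)=0\ \text{ and }\ c_I(x)\ge0, \tag{2.1}$$

where $c=(c_E,c_I)$ has any finite number $m$ of components. We write $g$ for the gradient of $f$ and $J$ for the Jacobian of $c$. Norms are Euclidean, or induced by the Euclidean norm. For $u\in\mathbb R^m$ let $u^-=(u_E,\min(u_I,0))$, and let $v(x)=\|c(x)^-\|$ be the constraint violation.

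Let $\epsilon_p,\epsilon_d>0$, $\epsilon_c\in[\epsilon_p,2\epsilon_p]$ and $\delta\in(0,1)$ be given. We seek $x$ and $y$ with

$$v(x)\le\epsilon_p,\qquad y_I\le0\qquad\text{and}\qquad|\langle c(x),y\rangle|\le\epsilon_c\|(y,1)\|. \tag{2.2}$$

We call $x$ a *scaled KKT point* if, for some such $y$,

$$\|g(x)+J^T(x)y\|\le\epsilon_d\|(y,1)\|. \tag{2.3}$$

This is the rule of [7, (2.5)], with the two-sided complementarity obtained in [7, (2.50)]. We call $x$ an *unscaled KKT point* if (2.2) holds together with the stronger condition

$$\|g(x)+J^T(x)y\|\le\epsilon_d. \tag{2.4}$$

The word "unscaled" thus refers to the dual residual only.

An algorithm started at $x_{\rm s}$ may also stop at an *infeasible critical point*. This is a point at which, for some $y$,

$$\delta\epsilon_p\le v(x)\le\max\big(v(x_{\rm s}),\epsilon_p\big),\qquad\|J^T(x)y\|\le\epsilon_d,\qquad y_I\le0,\qquad\|y\|=1. \tag{2.5}$$

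The upper bound on $v(x)$ does not appear in the statement of [7, Thm. 2.9]. Two-phase methods are designed to respect it, since their first phase reduces $v$ and their second keeps it below $\epsilon_p$. Our lower bounds need it.

Fix an integer $p\ge1$ and a constant $\kappa_{\mathcal C}\ge\epsilon_p$, and let $\mathcal C=\{x:v(x)\le\kappa_{\mathcal C}\}$. We use the following assumptions.

**A1.** The map $(f,c)$ is $p$ times continuously differentiable on $\mathbb R^2$, and its $p$-th derivative is Lipschitz continuous with constant $L>0$.

**A2.** $f_{\rm low}\le f(x)\le f_{\rm up}$ for all $x\in\mathcal C$. We write $\Delta=f_{\rm up}-f_{\rm low}$.

**A3.** The set $\mathcal C$ lies in the interior of a square $Q_*$ of side $R$. We allow $R=\infty$, in which case nothing is assumed.

For $p=1$, **A1** and **A2** are the assumptions of [7], except that we take $f$ to be smooth everywhere. The constants and the square are known to the algorithm.

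One *evaluation* supplies $f$, $c$ and their derivatives up to order $p$ at one point, and the returned point counts as an evaluation. Other computation is not counted. In our algorithms it consists of minimizing models in one or two variables, and these models are convex when $p=1$.

The results are expressed in terms of

$$\theta=\frac1{p+1},\qquad w=\Big(\frac{\epsilon_p}{L}\Big)^{\theta}\qquad\text{and}\qquad\ell=\min\Big(R,\frac{\Delta}{\epsilon_d}\Big). \tag{2.6}$$

Here $w$ is the distance over which one evaluation predicts $c$ to within $\epsilon_p$, and $\ell$ is the distance that an algorithm may have to travel. We shall show that the complexity is of order $\ell/w$. Throughout §2, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $p$ and $\delta$, and $\log_+=\max(\log,0)$.

### 2.2 Composite-nonsmooth optimization in the plane

Let $\Phi(x)=h(r(x))$. Here $r:\mathbb R^2\to\mathbb R^q$ has Jacobian $J_r$ and an $L$-Lipschitz $p$-th derivative, while $h$ is convex and $L_h$-Lipschitz. Put $M=L_hL$. If $T(x,\cdot)$ is the Taylor polynomial of $r$ of degree $p$ about $x$, then

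$$\|r(z)-T(x,z)\|\le L\|z-x\|^{p+1}\quad\text{and}\quad\|J_r(z)-\nabla_zT(x,z)\|\le L\|z-x\|^p. \tag{2.7}$$

To *scan* a segment of length at most $a$ with accuracy $\eta$, we divide it into $\lceil a(M/\eta)^\theta\rceil$ equal closed pieces and evaluate $r$ at one point of each. By (2.7), the resulting piecewise Taylor approximation $\hat r$ satisfies

$$L_h\|\hat r(z)-r(z)\|\le\eta\quad\text{on the segment.} \tag{2.8}$$

Functions of $\hat r$ are minimized piece by piece. A common endpoint of two pieces carries two values of $\hat r$, and both satisfy (2.8).

Following [4, 11], we call $(Q,x,\sigma)$ a *trap* if $Q$ is a closed rectangle, $x\in Q$, $\sigma\ge0$ and

$$\Phi(z)+\sigma\|z-x\|>\Phi(x)\quad\text{for all }z\in\partial Q. \tag{2.9}$$

The following algorithm shrinks a trap until a single Taylor model describes it.

> **Algorithm 2.1: Trapping for composite functions.**
>
> Let $\epsilon,\zeta>0$ and a trap $(Q_0,x_0,\sigma_0)$ with $\sigma_0\le\epsilon/4$ be given. Set $k=0$.
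>
> 1. Let $a_k$ be the length of a longest side of $Q_k$, and $d_k$ its diameter. If $Md_k^p\le\epsilon/4$ and $Md_k^{p+1}\le\zeta$, go to Step 5.
> 2. Set $\alpha_k=0.9^k\epsilon/40$ and $\eta_k=\alpha_ka_k/13$. Let $S_k$ consist of the two segments, perpendicular to that side, that cut $Q_k$ into equal thirds. Scan them with accuracy $\eta_k$, and let $z_k$ minimize $h(\hat r(z))+\sigma_k\|z-x_k\|$ on $S_k$.
> 3. If $\Phi(z_k)+\sigma_k\|z_k-x_k\|\le\Phi(x_k)$, set $x_{k+1}=z_k$. Otherwise set $x_{k+1}=x_k$.
> 4. Obtain $Q_{k+1}$ by deleting an outer third of $Q_k$ that is farthest from $x_{k+1}$. Set $\sigma_{k+1}=\sigma_k+\alpha_k$, increment $k$ and return to Step 1.
> 5. Let $x_+$ minimize $\Psi(z)=h(T(x_k,z))+\frac34\epsilon\|z-x_k\|$ on $Q_k$. Return $x_+$ and $u=T(x_k,x_+)$.

As in [7, Thm. 2.1], the multiplier we obtain is a subgradient of $h$ at a model value, which need not equal $r(x_+)$.

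**Theorem 2.1.** Algorithm 2.1 terminates after

$$O\Big(1+\big(Ma_0^p/\epsilon\big)^{\theta}+\log_+\big(Ma_0^{p+1}/\zeta\big)\Big) \tag{2.10}$$

evaluations. Its output satisfies $x_+\in Q_0$,

$$L_h\|u-r(x_+)\|\le\zeta\quad\text{and}\quad\Phi(x_+)\le h(u)+L_h\|u-r(x_+)\|\le\Phi(x_0), \tag{2.11}$$

and there is a $y\in\partial h(u)$ with $\|J_r^T(x_+)y\|\le\epsilon$.

**Proof.** We first show by induction that $(Q_k,x_k,\sigma_k)$ is a trap. Step 3 ensures that

$$\Phi(x_{k+1})+\sigma_k\|x_{k+1}-x_k\|\le\Phi(x_k). \tag{2.12}$$

For $z\in\partial Q_k$, the triangle inequality, (2.9) and (2.12) give

$$\Phi(z)+\sigma_k\|z-x_{k+1}\|>\Phi(x_k)-\sigma_k\|x_{k+1}-x_k\|\ge\Phi(x_{k+1}).$$

For $z\in S_k$, Step 3, the choice of $z_k$ and (2.8) give

$$\Phi(x_{k+1})+\sigma_k\|x_{k+1}-x_k\|\le\Phi(z_k)+\sigma_k\|z_k-x_k\|\le\Phi(z)+\sigma_k\|z-x_k\|+2\eta_k.$$

Hence $\Phi(z)+\sigma_k\|z-x_{k+1}\|\ge\Phi(x_{k+1})-2\eta_k$. The new edge of $Q_{k+1}$ lies in $S_k$, at distance at least $a_k/6$ from $x_{k+1}$. Since $\alpha_ka_k/6>2\eta_k$, condition (2.9) holds on this edge with $\sigma_{k+1}$. This completes the induction. Note also that $\sigma_k\le\epsilon/4+\sum_j\alpha_j\le\epsilon/2$.

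At Step 5, (2.7) and the test in Step 1 imply that

$$L_h\|r(z)-T(x_k,z)\|\le\min\big(\zeta,\tfrac14\epsilon\|z-x_k\|\big)\quad\text{for all }z\in Q_k. \tag{2.13}$$

For $z\in\partial Q_k$ we therefore have

$$\Psi(z)\ge\Phi(z)+\tfrac12\epsilon\|z-x_k\|>\Phi(x_k)=\Psi(x_k),$$

so $x_+$ is interior to $Q_k$. The first-order condition for a local minimizer of a convex function of a smooth map [9, §14.2] gives $y\in\partial h(u)$ with $\|\nabla_zT(x_k,x_+)^Ty\|\le\frac34\epsilon$. As $\|y\|\le L_h$, (2.7) yields

$$\|J_r^T(x_+)y\|\le\tfrac34\epsilon+Md_k^p\le\epsilon.$$

Moreover, (2.13) and (2.12) give

$$h(u)+L_h\|u-r(x_+)\|\le\Psi(x_+)\le\Psi(x_k)=\Phi(x_k)\le\Phi(x_0),$$

and (2.11) follows.

It remains to count evaluations. Since $a_{k+2}\le\frac23a_k$, we have $a_k\le1.25\,(0.82)^ka_0$. Iteration $k$ uses at most

$$3+2\big(13Ma_k^p/\alpha_k\big)^\theta=3+O\Big(\big(Ma_0^p/\epsilon\big)^\theta\,(0.82/0.9)^{k\theta}\Big)$$

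evaluations. The number of iterations is $O\big(1+\log_+(Ma_0^p/\epsilon)+\log_+(Ma_0^{p+1}/\zeta)\big)$. Summing gives (2.10). □

A nonnegative function supplies its own initial trap.

**Corollary 2.2.** Suppose that $\Phi\ge0$ on $\mathbb R^2$ and that $\Phi(x_0)\le D$, where $D>0$. Then an output with the properties in Theorem 2.1 can be computed in

$$O\big(1+(MD^p)^\theta/\epsilon+\log_+(D/\zeta)\big)$$

evaluations.

**Proof.** Let $Q_0$ be a square of side $10D/\epsilon$ centred at $x_0$, and let $\sigma_0=\epsilon/4$. Then $\sigma_0\|z-x_0\|>D$ on $\partial Q_0$, so (2.9) holds. Now use (2.10) and the identity

$$M(D/\epsilon)^{p+1}/\zeta=\big[(MD^p)^\theta/\epsilon\big]^{p+1}D/\zeta.\qquad\square$$

Taking $h$ to be the identity and $r=f-f_{\rm low}$ recovers the order $\epsilon^{-1}$ for unconstrained problems, for every $p$; compare [11, 14].

### 2.3 Two-phase algorithms for constrained optimization

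The function $u\mapsto\|u^-\|$ is the support function of $\{y:\|y\|\le1,\ y_I\le0\}$. Each of its subgradients $y$ at $u$ therefore satisfies

$$y_I\le0,\qquad\langle y,u\rangle=\|y\|\,\|u^-\|,\qquad\text{and}\qquad\|y\|=1\ \text{ if }u^-\ne0. \tag{2.14}$$

Phase 1 reduces the violation.

**Lemma 2.3.** Suppose that **A1** holds. In

$$O\Big(1+\frac{(Lv(x_{\rm s})^p)^\theta}{\epsilon_d}+\log_+\frac{v(x_{\rm s})}{\epsilon_p}\Big) \tag{2.15}$$

evaluations, one can find either a point $x_{\rm f}$ with $v(x_{\rm f})\le\delta\epsilon_p$, or a pair $(x,y)$ satisfying (2.5) and $\langle c(x),y\rangle\ge v(x)/2$.

**Proof.** We may assume that $v(x_{\rm s})>\delta\epsilon_p$. Apply Corollary 2.2 to $\Phi=v$ from $x_{\rm s}$, with $L_h=1$, $D=v(x_{\rm s})$, $\epsilon=\epsilon_d$ and $\zeta=\delta\epsilon_p/4$. By (2.11), $v(x_+)\le v(x_{\rm s})$. If $v(x_+)\le\delta\epsilon_p$, take $x_{\rm f}=x_+$.

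Otherwise $\|u^-\|\ge v(x_+)-\zeta>0$, and (2.14) gives (2.5). In addition,

$$\langle c(x_+),y\rangle\ge\|u^-\|-\zeta\ge v(x_+)-2\zeta\ge v(x_+)/2.\qquad\square$$

Phase 2 starts from $x_{\rm f}$. It uses the merit function of [7] with a weight $\rho\ge1$ on the violation,

$$\phi_\rho(x;t)=\max(f(x)-t,0)+\rho\,v(x). \tag{2.16}$$

This is $h(r(x))$ for $r=(f-t,c)$ and $h(u_f,u_c)=\max(u_f,0)+\rho\|u_c^-\|$. We take $L_h=2\rho$. The next lemma converts the output of Algorithm 2.1 into KKT conditions.

**Lemma 2.4.** Suppose that **A1** holds, and that Algorithm 2.1 is applied to $\phi_\rho(\cdot;t)$ from a trap with $\phi_\rho(x_0;t)\le\rho\epsilon_p$. Then $v(x_+)\le\epsilon_p$. Moreover,

(i) if $\epsilon\le\epsilon_d$ and $u_f>0$, then $x_+$ is an unscaled KKT point;

(ii) if $\epsilon\le\epsilon_d/2$ and $h(u)>0$, then $x_+$ is a scaled KKT point.

**Proof.** By (2.11), $\|u_c^-\|+\|u_c-c(x_+)\|\le\epsilon_p$, and so $v(x_+)\le\epsilon_p$. Theorem 2.1 provides $(\nu,\lambda)\in\partial h(u)$ with

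$$\|\nu g(x_+)+J^T(x_+)\lambda\|\le\epsilon.$$

Here $\nu\in[0,1]$, and (2.14) applies to $\lambda/\rho$ at $u_c$. Thus $\lambda_I\le0$ and

$$|\langle c(x_+),\lambda\rangle|\le\|\lambda\|\big(\|u_c^-\|+\|u_c-c(x_+)\|\big)\le\epsilon_p\|\lambda\|.$$

Hence (2.2) holds whenever $y$ is a positive multiple of $\lambda$.

In case (i), $\nu=1$, and $y=\lambda$ satisfies (2.4).

In case (ii), either $u_f>0$ and $\nu=1$, or $u_c^-\ne0$ and $\|\lambda\|=\rho$. Set

$$\nu'=\nu+\frac{\epsilon_d}{2+2\|g(x_+)\|}\qquad\text{and}\qquad y=\lambda/\nu'.$$

Then $\|(\lambda,\nu')\|\ge1$, and

$$\|g(x_+)+J^T(x_+)y\|\le\frac{\epsilon_d}{\nu'}\le\epsilon_d\frac{\|(\lambda,\nu')\|}{\nu'}=\epsilon_d\|(y,1)\|.\qquad\square$$

Under **A2**, a single target and a large weight suffice.

**Theorem 2.5.** Suppose that **A1** and **A2** hold and that $v(x_{\rm f})\le\delta\epsilon_p$. Then an unscaled KKT point can be found from $x_{\rm f}$ in

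$$O\Big(1+\frac{\Delta+\epsilon_p}{\epsilon_dw}\Big) \tag{2.17}$$

evaluations.

**Proof.** Set

$$t=f_{\rm low}-\epsilon_p\qquad\text{and}\qquad\rho=\frac{\Delta+\epsilon_p}{(1-\delta)\epsilon_p}.$$

Then $\phi_\rho(x_{\rm f};t)\le\Delta+\epsilon_p+\rho\delta\epsilon_p=\rho\epsilon_p$. Apply Corollary 2.2 with $D=\zeta=\rho\epsilon_p$ and $\epsilon=\epsilon_d$.

By Lemma 2.4, $x_+\in\mathcal C$, so $f(x_+)-t\ge\epsilon_p$. By (2.11), $\|u-r(x_+)\|\le\epsilon_p/2$. Hence $u_f>0$, and Lemma 2.4(i) applies. Finally, $M=2\rho L$, so $(MD^p)^\theta=2^\theta\rho\epsilon_p/w$. This gives (2.17). □

For the scaled rule, the same order can be obtained with short steps, and without knowing $f_{\rm low}$ or $f_{\rm up}$. Start from $x_1=x_{\rm f}$. At stage $j$, set

$$t_j=f(x_j)+v(x_j)-\epsilon_p,$$

so that $\phi_1(x_j;t_j)=\epsilon_p$. Compute $x_{j+1}$ by Corollary 2.2, with $D=\epsilon_p$, $\epsilon=\epsilon_d/2$ and $\zeta=\epsilon_p/2$. If $h(u)>0$, then $x_{j+1}$ is a scaled KKT point by Lemma 2.4(ii). Otherwise (2.11) gives $\phi_1(x_{j+1};t_j)\le\epsilon_p/2$, and so $t_{j+1}\le t_j-\epsilon_p/2$.

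All targets lie in $[f_{\rm low}-\epsilon_p,f_{\rm up}]$. There are thus $O(1+\Delta/\epsilon_p)$ stages, each costing $O(1+\epsilon_p/(\epsilon_dw))$ evaluations. The product has the order (2.17) whenever $\epsilon_dw\le\epsilon_p$.

To exploit a finite $R$ we must use far fewer targets. The next algorithm alternates a cut with a descent, as does the cut-and-flow method of [4]. Each scan is used to lower the target as far as the cut permits. The descent then either finds a KKT point or moves to a point well below the level of the cut. We write $\phi=\phi_1$, so that $M=2L$.

> **Algorithm 2.2: Phase 2 by bisection.**
>
> Set $Q_0=Q_*$, $x_0=x_{\rm f}$, $t_0=f(x_{\rm f})$ and $k=0$. For every $k$, define $\tau_k=\frac12(1+0.9^k)\epsilon_p$ and $\eta_k=0.9^k\epsilon_p/60$.
>
> 1. If $M(\operatorname{diam}Q_k)^{p+1}\le\eta_k$, let $S_k=Q_k$ and approximate $(f,c)$ there by its Taylor polynomial about $x_k$. Otherwise let $S_k$ be the segment that halves $Q_k$ perpendicularly to a longest side, and scan it with accuracy $\eta_k$. Denote the resulting approximation of $\phi$ by $\hat\phi$, and let $\psi_k(t)=\min_{z\in S_k}\hat\phi(z;t)$.
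> 2. If $\psi_k(t_k)\ge\tau_k-\eta_k$, set $t_{k+1}=t_k$ and $x'=x_k$. Otherwise choose $t_{k+1}<t_k$ with $\psi_k(t_{k+1})=\tau_k-\eta_k$, and let $x'$ minimize $\hat\phi(\cdot;t_{k+1})$ on $S_k$.
> 3. Apply Algorithm 2.1 to $\phi(\cdot;t_{k+1})$ from $(Q_k,x',0)$, with $\epsilon=\epsilon_d/2$ and $\zeta=\epsilon_p/2$. If $h(u)>0$, terminate with $x_+$.
> 4. Set $x_{k+1}=x_+$, and let $Q_{k+1}$ be the half of $Q_k$ that contains it. Increment $k$ and return to Step 1.

**Theorem 2.6.** Suppose that **A1** and **A3** hold with $R<\infty$, and that $v(x_{\rm f})\le\epsilon_p$. Then Algorithm 2.2 is well defined, and it returns a scaled KKT point after

$$O\Big(1+\frac Rw\Big[1+\Big(\frac{\epsilon_p}{\epsilon_dR}\Big)^{\theta}\Big]\Big) \tag{2.18}$$

evaluations.

**Proof.** We prove by induction that $x_k\in Q_k$ and

$$\phi(x_k;t_k)\le\tau_k<\phi(z;t_k)\quad\text{for all }z\in\partial Q_k. \tag{2.19}$$

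This holds for $k=0$, because $\tau_0=\epsilon_p$, $\phi(x_0;t_0)=v(x_{\rm f})$, and $v>\kappa_{\mathcal C}\ge\epsilon_p$ on $\partial Q_*$.

Assume (2.19). The error in $\hat\phi$ is at most $\eta_k$ on $S_k$, for every $t$. The function $\psi_k$ is continuous and tends to $+\infty$ as $t\to-\infty$, so Step 2 can be carried out. Since $\tau_{k+1}=\tau_k-3\eta_k$, both cases of that step give

$$\phi(x';t_{k+1})\le\tau_k\quad\text{and}\quad\phi(z;t_{k+1})\ge\tau_k-2\eta_k>\tau_{k+1}\ \text{ for all }z\in S_k. \tag{2.20}$$

Lowering the target cannot decrease $\phi$, so

$$\phi(z;t_{k+1})>\tau_k\quad\text{for all }z\in\partial Q_k. \tag{2.21}$$

Thus $(Q_k,x',0)$ is a trap, and $\phi(x';t_{k+1})\le\epsilon_p$. If $h(u)>0$, Lemma 2.4(ii) shows that the returned point is a scaled KKT point.

If $h(u)=0$, then (2.11) gives $\phi(x_+;t_{k+1})\le\epsilon_p/2<\tau_{k+1}$. By (2.20), $x_+\in Q_k\setminus S_k$. In particular $S_k\ne Q_k$, so Step 4 is well defined. Since $\partial Q_{k+1}\subseteq\partial Q_k\cup S_k$, (2.20) and (2.21) prove (2.19) for $k+1$. This argument also shows that the algorithm terminates, at the latest, when $S_k=Q_k$.

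The longest side of $Q_k$ has length $a_k\le2^{(1-k)/2}R$. As $\theta\le\frac12$,

$$a_k(M/\eta_k)^\theta=O\big((R/w)\,1.8^{-k/2}\big).$$

Hence there are $O(1+\log_+(R/w))$ iterations, and the scans cost $O(1+R/w)$ evaluations in total.

By (2.10), Step 3 costs $O\big(1+(La_k^p/\epsilon_d)^\theta+a_k/w\big)$ at iteration $k$. Summing over $k$ and using

$$(LR^p/\epsilon_d)^\theta=(R/w)\big(\epsilon_p/(\epsilon_dR)\big)^\theta$$

gives (2.18). □

### 2.4 A family of hard problems

We begin with a discrete search problem. A *path* is an integer sequence $\pi=(\pi_0,\dots,\pi_K)$ with $\pi_0=0$ and $|\pi_j-\pi_{j-1}|\le1$. A *probe* of $(j,i)$, where $1\le j\le K$, asks whether $\pi_j=i$. We call $j$ the column of the probe. A strategy *succeeds* if it probes $(K,\pi_K)$.

Bounds of the following kind underlie [4, 13], and we include a short proof of the version we need. The random path is an unpredictable walk in the sense of [2], built from slopes on several scales as in [10]. The comparison of two paths follows an idea of [1].

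**Lemma 2.7.** (i) For every deterministic strategy, there is a path on which it does not succeed within $2K$ probes.

(ii) There is a distribution on paths under which every strategy that makes at most $N$ probes, randomized or not, succeeds with probability at most $8N\log_2^2(K+1)/K$.

**Proof.** (i) We maintain a set $\mathcal O$ of forbidden points, initially empty. If some path avoids both $\mathcal O$ and the probed point, we answer no and add that point to $\mathcal O$. Otherwise we answer yes. At every stage some path avoids $\mathcal O$, and every such path agrees with all the answers given.

Let $V_j$ be the set of heights that can be reached in column $j$ while avoiding $\mathcal O$. Each $V_j$ is nonempty, and so $|V_{j-1}+\{-1,0,1\}|\ge|V_{j-1}|+2$. Removing the forbidden points column by column gives

$$|V_K|\ge2K+1-|\mathcal O|.$$

Before each of the first $2K$ probes we therefore have $|V_K|\ge2$. None of these probes is answered yes in column $K$.

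(ii) Let $H=\lfloor\log_2(K+1)\rfloor$. For $l=0,\dots,H-1$, divide the positive integers into consecutive blocks of length $2^l$. Attach to the $a$-th block a variable $U_{l,a}$, these variables being independent and uniform on $[0,1]$. Define

$$\pi_j=\Big\lfloor\frac1H\sum_{i=1}^j\sum_{l=0}^{H-1}U_{l,\lceil i/2^l\rceil}\Big\rfloor .$$

The increments are $0$ or $1$, so this is a path. Let $\mathcal F_j$ be generated by the variables whose blocks meet $\{1,\dots,j\}$.

Given $j<k\le K$, choose $l$ with $2^{l+1}\le k-j+1<2^{l+2}$. Then $0\le l<H$, and $\{j+1,\dots,k\}$ contains a whole block of length $2^l$. The variable of this block is not among those generating $\mathcal F_j$, and it enters the sum defining $\pi_k$ with coefficient $2^l/H$. Conditioning on all the other variables gives

$$\mathbb P(\pi_k=i\mid\mathcal F_j)\le\frac H{2^l}\le\frac{4H}{k-j+1}\quad\text{for every }i. \tag{2.22}$$

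It suffices to treat a deterministic strategy. Let $P$ be its probability of success. Fix $j<K$, and obtain $\pi'$ from $\pi$ by resampling all variables whose blocks do not meet $\{1,\dots,j\}$. The two paths agree up to column $j$. Let $A_j$ be the event that the run on $\pi$ probes a point of $\pi'$ in a column beyond $j$. Let $A_j'$ be the same event with the two paths exchanged.

Suppose that the run on $\pi$ succeeds. Consider its first probe beyond column $j$ that lies on either path. All earlier answers are the same for both paths, so both runs make this probe. Hence $A_j$ or $A_j'$ occurs. By symmetry and (2.22),

$$P\le2\,\mathbb P(A_j)\le2\,\mathbb E\sum_{(k,i):\,k>j}\frac{4H}{k-j+1},$$

where the sum is over the probes of the run on $\pi$. Summing over $j=0,\dots,K-1$ gives $KP\le8NH\ln(K+1)$, which implies the claim. □

We now turn a path into a smooth problem. For the rest of this subsection we assume that

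$$\epsilon_dw\le\epsilon_p\qquad\text{and}\qquad\ell\ge\kappa_*(\kappa_{\mathcal C}/L)^\theta, \tag{2.23}$$

where $\kappa_*$ depends only on $p$ and is chosen below.

Fix a $C^\infty$ function $\Lambda$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0<\Lambda'\le2$ on $(0,1)$. Put

$$\kappa_\Lambda=\min\{\Lambda'(s):\tfrac14\le\Lambda(s)\le\tfrac34\}>0.$$

For a path $\pi$, define

$$\xi(s)=\sum_{j=1}^K(\pi_j-\pi_{j-1})\,\Lambda(|s|-j+1)$$

and

$$B(s,z)=\big[1-\Lambda(|z-\xi(s)|)\big]\big[1-\Lambda(|s|-K)\big].$$

Both functions are $C^\infty$, because $\Lambda$ is flat at zero. We have $\xi(\pm j)=\pi_j$, $\xi(s)=\pi_K$ for $|s|\ge K$, and $|\xi'|\le2$. The function $B$ vanishes outside $(-K-1,K+1)^2$. At most one term of $\xi$ varies at any point, so the derivative of $B$ of order $p+1$ is bounded by a constant $\kappa_B$ that depends only on $p$.

Let the width and height of the corridor be

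$$b=\kappa_bw\qquad\text{and}\qquad\gamma=\frac{Lb^{p+1}}{4\kappa_B}=\frac{\kappa_b^{p+1}\epsilon_p}{4\kappa_B}.$$

We choose $\kappa_b\ge1$, depending only on $p$, so large that

$$\gamma\ge8\epsilon_p\qquad\text{and}\qquad2\kappa_\Lambda\gamma/b\ge7\epsilon_p/w\ge7\epsilon_d. \tag{2.24}$$

The last inequality comes from (2.23). Set $K=\lfloor\ell/(16b)\rfloor-1$, and define

$$f(x)=-4\epsilon_d[x]_1\qquad\text{and}\qquad c(x)=\gamma\big(2B(x/b)-1\big)-W(x), \tag{2.25}$$

where

$$W(x)=\kappa_{\mathcal C}\sum_{i=1}^2\Lambda\big(16|[x]_i|/\ell-1\big).$$

The single constraint may be taken to be either $c(x)=0$ or $c(x)\ge0$. The starting point is $x_{\rm s}=(0,bz_0)$, where $\Lambda(z_0)=\frac12$. Neither $f$ nor $x_{\rm s}$ depends on $\pi$.

Finally, choose $\kappa_*\ge64\kappa_b$ so large that (2.23) bounds the derivative of $W$ of order $p+1$ by $L/2$. Since $\kappa_{\mathcal C}\ge\epsilon_p$, we have $\ell\ge\kappa_*w\ge64b$. Hence

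$$2\le\frac{\ell}{32\kappa_bw}\le K\le\frac\ell w-1. \tag{2.26}$$

The next lemma shows that these problems are admissible, and that an algorithm can stop only at an end of the corridor.

**Lemma 2.8.** Suppose that (2.23) holds. For every path and either type of constraint, problem (2.25) satisfies **A1**–**A3**, with $f_{\rm up}=-f_{\rm low}=\Delta/2$ and $Q_*$ centred at the origin, and $c(x_{\rm s})=0$. If $x=b(s,z)$ is a scaled KKT point or an infeasible critical point, then

$$|s|>K\qquad\text{and}\qquad|z-\pi_K|<1. \tag{2.27}$$

**Proof.** The objective is linear, and each of the two terms of $c$ has a derivative of order $p+1$ bounded by $L/2$. This proves **A1**.

Outside the square $(-\ell/8,\ell/8)^2$ we have $c\le-\gamma-\kappa_{\mathcal C}$, so $\mathcal C$ lies inside this square. Its side is $\ell/4\le R/4$, and on it $|f|\le\epsilon_d\ell/2\le\Delta/2$. This proves **A2** and **A3**. Since $b(K+1)\le\ell/16$, the function $W$ vanishes near every point at which $B(x/b)>0$. In particular $c(x_{\rm s})=0$.

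Both stopping rules imply $v(x)\le\epsilon_p$, because $x_{\rm s}$ is feasible. Thus $c(x)>-\gamma$, so that $B(s,z)>0$ and $|z-\xi(s)|<1$. It therefore suffices to exclude $|s|\le K$.

Suppose that $|s|\le K$. Then the second factor of $B$ equals one and has zero derivative, so

$$\nabla c(x)=\frac{2\gamma}b\,\partial_zB(s,z)\,\big(-\xi'(s),1\big)^T. \tag{2.28}$$

If $|c(x)|\le4\epsilon_p$, then $B(s,z)\in[\frac14,\frac34]$ by (2.24), and hence $|\partial_zB(s,z)|\ge\kappa_\Lambda$. Using (2.24) again,

$$|c(x)|\le4\epsilon_p\quad\Longrightarrow\quad\|\nabla c(x)\|\ge7\epsilon_d. \tag{2.29}$$

At an infeasible critical point, $|c(x)|=v(x)\le\epsilon_p$ and $\|\nabla c(x)\|\le\epsilon_d$. This contradicts (2.29).

Suppose instead that (2.2) and (2.3) hold. By (2.28), $\nabla c(x)$ is orthogonal to $(1,\xi'(s))^T$. Projecting onto this direction gives

$$\|g(x)+y\nabla c(x)\|\ge4\epsilon_d/\sqrt5>\sqrt2\,\epsilon_d.$$

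Thus (2.3) forces $|y|>1$, and so $\|(y,1)\|<2|y|$. By (2.2), $|c(x)|\le2\epsilon_c\le4\epsilon_p$. Now (2.29) gives

$$\|g(x)+y\nabla c(x)\|\ge7\epsilon_d|y|-4\epsilon_d>3\epsilon_d|y|>\epsilon_d\|(y,1)\|,$$

which contradicts (2.3). □

For the equality constraint, $|c(x)|\le\epsilon_p$ already follows from approximate feasibility. In that case the lemma holds even if complementarity is omitted from (2.2).

It remains to show that an evaluation reveals no more than a few probes do.

**Theorem 2.9.** Suppose that (2.23) holds. Consider an algorithm that, on each problem (2.25) with a given type of constraint, returns a scaled KKT point or an infeasible critical point within $N$ evaluations. Each evaluation may supply derivatives of all orders.

(i) If the algorithm is deterministic, then $N=\Omega(\ell/w)$.

(ii) If it is randomized and need only succeed with probability at least $\frac12$ on each problem, then $N=\Omega\big((\ell/w)/\log^2(\ell/w)\big)$.

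**Proof.** We simulate an evaluation at $x=b(s,z)$ by at most seven probes. Let $j=\min(K,\max(1,\lceil|s|\rceil))$, so that $|\xi(s)-\pi_j|\le1$. Probe the points $(j,i)$ with $|i-z|<2$. There are at most four of them.

If none lies on the path, then $|z-\xi(s)|\ge1$. In this case $B$ and all its derivatives vanish at $(s,z)$.

Otherwise $\pi_j$ is known, and at most three further probes determine $\pi_{j-1}$. These two numbers determine $\xi$ and all its derivatives at $s$, and hence $B$ and all its derivatives at $(s,z)$. The other terms of (2.25) do not depend on $\pi$.

The returned point counts as an evaluation. If it satisfies (2.27), its simulation probes $(K,\pi_K)$. By Lemma 2.8, the algorithm thus yields a strategy that makes at most $7N$ probes and succeeds whenever the algorithm does. Lemma 2.7 gives $7N>2K$ in case (i), and $7N\ge K/(16\log_2^2(K+1))$ in case (ii). The result follows from (2.26). □

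### 2.5 The main result

The upper and lower bounds now combine as follows.

**Theorem 2.10.** Let $w$ and $\ell$ be given by (2.6), and suppose that

$$w\le\frac{\epsilon_p}{\epsilon_d}\le\ell\qquad\text{and}\qquad\ell\ge\kappa_*(\kappa_{\mathcal C}/L)^\theta, \tag{2.30}$$

where $\kappa_*$ is the constant in (2.23). Consider the two-variable problems (2.1) that satisfy **A1**–**A3** and are supplied with a feasible starting point. The least worst-case number of evaluations in which a deterministic algorithm can find a scaled KKT point is

$$\Theta\Big(\frac\ell w\Big)=\Theta\Big(\min\Big(R,\frac{\Delta}{\epsilon_d}\Big)\Big(\frac{L}{\epsilon_p}\Big)^{1/(p+1)}\Big). \tag{2.31}$$

Furthermore,

(i) the order is unchanged if the algorithm may also stop under (2.5);

(ii) if $R\ge\Delta/\epsilon_d$, and in particular if $R=\infty$, the order is also unchanged if an unscaled KKT point is required;

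(iii) a randomized algorithm that succeeds with probability at least $\frac12$ can improve on (2.31) by at most a factor $O(\log^2(\ell/w))$;

(iv) from an arbitrary starting point, the upper bounds hold after adding (2.15), provided that the algorithm may stop under (2.5).

**Proof.** If $\ell=\Delta/\epsilon_d$, then (2.30) gives $\epsilon_p\le\Delta$ and $w\le\ell$. Theorem 2.5 then finds an unscaled KKT point in $O(\ell/w)$ evaluations, and such a point is also a scaled KKT point. If $\ell=R$, then (2.30) gives $\epsilon_p\le\epsilon_dR$, and Theorem 2.6 finds a scaled KKT point in $O(\ell/w)$ evaluations.

Condition (2.30) implies (2.23). After a rigid motion of the plane and the addition of a constant to $f$, the problems (2.25) belong to the given class. The lower bounds in (2.31) and in (i)–(iii) therefore follow from Theorem 2.9. Statement (iv) follows by first applying Lemma 2.3. □

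Suppose that the problem constants are fixed and that $\epsilon_p=\epsilon_d=\epsilon$. If $R=\infty$, then (2.30) holds for all small $\epsilon$, and the order is $\epsilon^{-(p+2)/(p+1)}$. If $R$ is finite and $R\ge\max(1,\kappa_*(\kappa_{\mathcal C}/L)^\theta)$, then (2.30) again holds for all small $\epsilon$, and the order is $\epsilon^{-1/(p+1)}$. These are the entries of the table in §1.

## 3 Conclusion

Under (2.30) and from a feasible starting point, the deterministic complexity of the scaled stopping rule of [7] in two variables is of order $\ell/w$. When only the objective is bounded, one nonlinear constraint raises the first-order exponent from $1$ to $3/2$, even if the objective is linear. In this setting a short-step homotopy, with each target treated by trapping, is optimal in order, and scaling the dual residual does not change that order. When a fixed, sufficiently large enclosing square is known, the first-order exponent for the scaled rule is $1/2$, as it is without nonlinear constraints.

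For $R=\infty$, Theorem 2.9 extends to any larger number of variables, by letting the functions ignore the additional ones. The randomized unconstrained exponent in three variables is reported in [15] to be $(\sqrt{13}-1)/2<3/2$. On the basis of that result, constraints raise the randomized complexity in three variables as well.

Three questions remain open. First, our examples contain flat infeasible regions, so we have not determined the complexity when the upper bound on $v(x)$ is removed from (2.5). Second, we have not determined the complexity of the unscaled rule when $R$ is much smaller than $\Delta/\epsilon_d$. Third, a logarithmic gap remains for randomized algorithms.
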